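# Optional Pólya trees with random splitting coordinates are consistent at every density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong and Ma proved that the optional Pólya tree posterior is weakly consistent at bounded densities. We show that for their self-similar prior, with randomized splitting coordinates and in any dimension, the posterior is almost surely consistent in total variation at every density. This includes densities outside the Kullback–Leibler support, and it remains true when $o(n)$ observations are altered. The conclusion depends on both the prior and the sampling model. In dimension two or more, even weak consistency fails at some distributions with continuous marginals, and it fails at some densities for other priors in Wong and Ma's family.

## 1. Introduction

Freedman [6] showed that a prior with full support may have an inconsistent posterior, and that tail-free priors escape this danger. For other priors the standard tool is the theorem of Schwartz [15]. It gives weak consistency at each density $f$ in the Kullback–Leibler support of the prior $\Pi$, that is, whenever $\Pi\{q:\int f\log(f/q)<\varepsilon\}>0$ for all $\varepsilon>0$. The usual criteria for consistency in total variation [3, 9], and recent refinements such as [2], retain this hypothesis.

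The optional Pólya tree of Wong and Ma [16] builds a random density $q$ by recursive partitioning. Each region is either stopped or split along a randomly chosen coordinate. The posterior can therefore learn the partition, but the prior is no longer tail-free along a fixed tree. Their consistency theorem [16, Theorem 4] uses Schwartz's theorem to obtain weak consistency at bounded densities.

In this paper we remove the condition on the density and strengthen the topology. For midpoint splits with constant parameters, the specification used in the numerical work of [16], we prove that

$$
\int\|q-f\|_1\,d\Pi(q\mid x_1,\dots,x_n)\longrightarrow0\qquad\text{almost surely, for every density }f\text{ on }[0,1)^p .
$$

The prior is not truncated and does not depend on $n$.

The difficulty comes from the choice of coordinates. If $\int f\log f=\infty$, a few observations lying in a thin strip can contribute more to the log-likelihood than all the others together. They can then dictate the upper levels of the tree. This could cut the rest of the sample into groups too small to reveal the density. We must show that it does not, although no moment of the log-likelihood is available.

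Section 2 collects properties of the marginal likelihood. Section 3 shows that the posterior does not keep splitting along coordinates on which the density does not depend. Section 4 reduces the general problem to this case and proves the main result, Theorem 3. Section 5 treats the other priors of [16]. All of them are consistent in total variation at bounded densities, but some are not even weakly consistent at a generic unbounded density of a simple product form. That section also shows that absolute continuity cannot be dropped from Theorem 3.

Several earlier works are close to ours. Hutter [10] introduced optional stopping on a fixed partition and proved weak consistency results for it. He also observed that repeated observations can make the marginal likelihood infinite, which is the mechanism behind our counterexamples. Castillo and Randrianarisoa [4] obtained supremum norm rates for positive Hölder densities on an interval, using a truncated tree whose splitting probabilities decay with depth. Liu and Wong [13] and Liu, Li and Wong [12] obtained multivariate rates for a different prior on partitions, under assumptions on the true density. Awaya and Ma [1] studied the posterior of the tree and of latent states. To our knowledge, no earlier result gives consistency at all densities for an optional Pólya tree with random splitting coordinates.

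Among our methods, the combination of Poissonization with self-similarity of marginal likelihoods is taken from Coram and Lalley's work on binary regression [5]. Uniform bounds over data-dependent partitions follow Lugosi and Nobel [14]. Freedman and Diaconis [8] found inconsistent mixtures of tail-free priors, and the use of Baire category to prove inconsistency is due to Freedman [7].

## 2. The prior and its marginal likelihood

Let $\Omega=[0,1)^p$, with Lebesgue measure $\mu$. A *box* is a product of dyadic intervals. If side $j$ has length $2^{-d_j}$, the box has *$j$-depth* $d_j$ and *depth* $\sum_jd_j$. Its halves along coordinate $j$ are denoted by $A_1^j,A_2^j$. A *$k$-partition* consists of the $2^k$ boxes produced by $k$ rounds of halving, with a free choice of coordinate for each box. There are at most $p^{2^k}$ such partitions. We write $f^{(r)}$ for the function obtained by averaging $f$ over the dyadic cubes of side $2^{-r}$.

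**Definition 1.** Fix $\rho\in(0,1)$, $\alpha>0$, and positive $\lambda_1,\dots,\lambda_p$ with sum one. Starting from $\Omega$, each box $A$ that is reached is stopped with probability $\rho$, and $Q(\cdot\mid A)$ is then uniform. Otherwise it is split along coordinate $j$, chosen with probability $\lambda_j$, and $Q(A_1^j\mid A)=\theta\sim\mathrm{Beta}(\alpha,\alpha)$. All draws are independent. The law $\Pi$ of the tree and of $Q$ is the *self-similar optional Pólya tree*.

By [16, Theorem 1], $Q$ has a density $q$. Through Section 4, $\Pi$ is this prior. The letter $C$ denotes positive constants depending only on the prior, and subscripts indicate further dependence.

For a finite set $U\subset A$, put $\Phi_A(U)=E\prod_{x\in U}\mu(A)q(x\mid A)$ and $Y_A(U)=\log\Phi_A(U)$. When a sample $X$ is understood, $\Phi(A)$, $Y(A)$ and the count $n(A)$ refer to $X\cap A$. With
$$
w_j(a,b)=(1-\rho)\lambda_j\,E[(2\theta)^a(2-2\theta)^b],
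$$
the recursion of [16] reads
$$
\Phi(A)=\rho+\sum_{j=1}^pw_j\big(n(A_1^j),n(A_2^j)\big)\,\Phi(A_1^j)\,\Phi(A_2^j).\tag{2.1}
$$
We have $\Phi(A)\ge\rho$, and $\Phi(A)=1$ if $n(A)\le1$. In particular $\Phi(\Omega)<\infty$ if no two observations agree in any coordinate.

By [16, Theorem 3], the posterior is again generated from the root down. A reached box is stopped, or split along $j$, with probabilities proportional to the terms of (2.1). Given the tree, the $\theta$'s are independent $\mathrm{Beta}(\alpha+n(A_1^j),\alpha+n(A_2^j))$ variables.

Stirling's formula gives
$$
(a+b+2)^{-C}\exp\Big\{a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\Big\}\le w_j(a,b)\le2^{a+b},\tag{2.2}
$$
where the expression in braces is nonnegative. Consider the tree that splits $A$ exactly $r$ times in each coordinate and then stops, giving $2^{pr}$ boxes $B$. Its contribution to (2.1) shows that
$$
Y(A)\ge\sum_Bn(B)\log\frac{2^{pr}n(B)}{n(A)}-C_r\log(n(A)+2).\tag{2.3}
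$$

Let $Y_A^D$ be the log marginal likelihood when stopping is enforced $D\ge1$ levels below $A$, and let $Y_A^\infty=Y_A$. The ratio $\exp\{Y(A)-Y^D(A)\}$ is a weighted average of products $\prod_B\Phi(B)$ over families of disjoint boxes lying $D$ levels below $A$. Taking the maximum over such families, we get
$$
n(A)\log\rho\le Y(A)-Y^D(A)\le\max\sum_BY(B)^+.\tag{2.4}
$$

**Lemma 1.** *For $1\le D\le\infty$,*
$$
-C\log^2(|U|+2)\le Y_A^D(U\cup\{x\})-Y_A^D(U)\le D\log2 .
$$

*Proof.* Fix the tree and integrate out the $\theta$'s. Adding $x$ multiplies the likelihood by
$$
\prod\frac{2(|U\cap B'|+\alpha)}{|U\cap B|+2\alpha},
$$
where $B$ runs over the split boxes containing $x$ and $B'$ is the half containing $x$. Each factor lies between $2\alpha/(|U|+2\alpha)$ and $2$. A factor is less than one only if $|U\cap B'|<|U\cap B|/2$, and this happens at most $1+\log_2(|U|+1)$ times. Now average over the tree. ∎

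The next lemma, proved in the Appendix, limits what can be gained by choosing a partition after seeing the data.

**Lemma 2.** *Let $X$ be a Poisson process on $\Omega$. For each box $A$ of depth $k$, let $Z(A)\ge0$ be a function of $X\cap A$ with $EZ(A)^{3/2}\le\sigma^{3/2}$. Then*
$$
E\max_{k\text{-partitions }\mathcal P}\ \sum_{A\in\mathcal P}Z(A)\le C\sigma2^k .
$$

## 3. Splitting along uninformative coordinates

Fix a proper subset $J$ of $\{1,\dots,p\}$, possibly empty. Coordinates in $J$ are *active* and the others are *idle*. A box or partition is idle if it is obtained from $\Omega$ by splits in idle coordinates only. In this section no two sample points agree in any coordinate. We begin with two deterministic lemmas on the contribution of points that lie unusually close together.

### 3.1. Small sets of close points

By (2.2), we can fix $b_0\ge3$ such that
$$
w_j(a,b)\ge e^{(a+b)/C}\quad\text{if }a+b\ge b_0\text{ and }\max(a,b)>\tfrac34(a+b).\tag{3.1}
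$$
Call a set $U$ *small* if $2\le|U|<b_0$. For $U\subset A$, let $c_A(U)$ be the vector whose $j$th entry counts the leading binary digits of coordinate $j$ that are common to $U$, beyond those fixed by $A$. Write $c(U)=c_\Omega(U)$.

For a vector $c$ of nonnegative integers, let $|c|=\sum_jc_j$. A *$c$-word* is a finite sequence, possibly empty, in which each $j\in\{1,\dots,p\}$ occurs at most $c_j$ times. For $2\le b<b_0$, define
$$
S_b(c)=\sum_{c\text{-words }(j_1,\dots,j_t)}\ \prod_{i=1}^tw_{j_i}(b,0),\qquad V_b(c)=1+\log S_b(c).
$$
The function $V_b$ is nondecreasing, and $V_b(0)=1$.

**Lemma 3.** *For all $c,c'$ and all small $U\subset A$,*
$$
V_b(c)\le C\Big(1+\sum_j\frac{c_j}{c_j'+1}\Big)V_b(c'),\tag{3.2}
$$
$$
V_{|U|}(c_A(U))-C\le Y_A(U)\le C\sum_{U'\subset U,\ |U'|\ge2}V_{|U'|}(c_A(U')).\tag{3.3}
$$
*In particular, $V_b(c)\le C(1+|c|)$.*

*Proof.* Read a $c$-word from the left, and close a block as soon as some $j$ has occurred $c_j'+1$ times in it. At most $M=\sum_j\lfloor c_j/(c_j'+1)\rfloor$ blocks are closed. Each is a $c'$-word followed by one letter, and the remainder is a $c'$-word. Since $\sum_jw_j(b,0)\le2^b$, we obtain $S_b(c)\le\{(1+2^b)S_b(c')\}^{M+1}$. This gives (3.2).

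For (3.3), let $b=|U|$ and expand (2.1) until $U$ is stopped or separated. The preceding splits form a $c_A(U)$-word. Hence
$$
\rho\,S_b(c_A(U))\le\Phi_A(U)\le2^bS_b(c_A(U))\max\{1,\max\Phi_{B_1}(U_1)\Phi_{B_2}(U_2)\},
$$
where the inner maximum is over the possible separations of $U$ into nonempty parts $U_i\subset B_i\subset A$. Induction on $b$ and monotonicity of $V$ finish the proof. ∎

For $j\in J$, a *$j$-slab* is a box obtained by splitting only coordinate $j$. Slabs belonging to different $j$ are counted separately. Given a sample $X$ of size $n\ge b_0$, we use the following terms.

- A slab $I$ is *crowded* if $n(I)\ge b_0$.
- A crowded $j$-slab is *skew* if one of its halves along $j$ holds more than $3/4$ of its points. Otherwise it is *even*.
- A *$j$-leaf* is a half of a crowded $j$-slab that is not itself crowded. The $j$-leaves partition $\Omega$.
- A small set $U\subset X$ is *tight* if, for some $j\in J$, it lies in a $j$-leaf $I$ and $c_j(U)\ge2\,\mathrm{depth}(I)$.

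Let $c^J(U)$ be $c(U)$ with its idle entries replaced by zero. Put $V(U)=V_{|U|}(c^J(U))$ and
$$
G=\sum_{I\text{ skew}}n(I)+\sum_{U\text{ tight}}V(U).
$$
All these objects are determined by the active coordinates of the sample.

**Lemma 4.** $G\le C(Y(\Omega)^++n)$.

*Proof.* Fix $j\in J$. In (2.1), keep only the trees that split every crowded $j$-slab along $j$. By (2.2) and (3.1), with sums over $j$-slabs,
$$
Y(\Omega)\ge\frac1C\sum_{I\text{ skew}}n(I)-C\sum_{I\text{ even}}n(I)^{1/2}+\sum_{I\text{ leaf}}Y(I).
$$
The counts of the successive even slabs containing a given point decrease at least geometrically, with ratio $3/4$. Therefore
$$
\sum_{I\text{ even}}n(I)^{1/2}=\sum_{x\in X}\ \sum_{I\ni x,\ I\text{ even}}n(I)^{-1/2}\le Cn .
$$
If $U$ is tight by virtue of the leaf $I$, then $c^J(U)\le2c_I(U)$. Lemmas 3 and 1 give $V(U)\le C(Y_I(U)+C)\le C(Y(I)+C)$.

A leaf contains at most $2^{b_0}$ small sets. At most $n$ leaves are nonempty, and these have $Y(I)\ge\log\rho$, while the others have $Y(I)=0$. This bounds the part of $G$ associated with $j$. Sum over $j\in J$. ∎

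### 3.2. Long runs of idle splits

Let $W_k(\gamma)$ be the event that the boxes of depth $k$ which the tree reaches by idle splits alone have total volume at least $1-\gamma$. These events decrease with $k$.

**Theorem 1.** *For every $\eta>0$ there is $\gamma>0$, depending only on $\eta$ and the prior, with the following property. Let $g\ge0$ be an integrable function of the active coordinates, and let $L>0$. Let $X$ be a Poisson process on $\Omega$ with intensity $\nu g$, and let $k$ be the least integer with $\nu2^{-k}\le L$. Then*
$$
\limsup_{\nu\to\infty}E\,\Pi(W_k(\gamma)\mid X)\le\eta .
$$

*Proof.* Take $\gamma\le\rho/2$. On $W_k(\gamma)$, at least $(1-\gamma)2^{k-1}$ boxes of depth $k-1$ are split, out of at most $2^{k-1}$. Hoeffding's inequality gives
$$
\Pi(W_k(\gamma))\le\exp(-\rho^22^{k-2}).\tag{3.4}
$$
This settles the case $g=0$. Otherwise we may rescale $\nu$ and $L$ so that $\int g=1$, and enlarge $L$ so that $L\ge4$.

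Write $n=|X|$, $Y=Y(\Omega)$, and
$$
\mathcal N=\int_{W_k(\gamma)}\prod_{x\in X}q(x)\,d\Pi,
$$
so that $\Pi(W_k(\gamma)\mid X)=\mathcal Ne^{-Y}$. By (2.3), $Y/\nu\ge\int g^{(r)}\log g^{(r)}-o_P(1)$ for every $r$. These integrals increase to $\int g\log g$.

Suppose first that $\int g\log g<\infty$. Then $Y\ge\sum_{x\in X}\log g(x)-o_P(\nu)$. Moreover $E[\mathcal N/\prod_{x\in X}g(x)]\le\Pi(W_k(\gamma))$. Since $2^k\ge\nu/L$, the result follows from (3.4) and Markov's inequality.

From now on let $\int g\log g=\infty$, so that $Y/\nu\to\infty$ in probability. We shall show that, with probability at least $1-\eta-o(1)$,
$$
\log\mathcal N\le\big(\gamma+C\gamma^{1/6}/\eta\big)Y+O_P(\nu).\tag{3.5}
$$
The $O_P$ terms may depend on $g$, $L$ and $\gamma$, but $C$ does not. Choosing $\gamma$ so that the coefficient of $Y$ is at most $1/2$ then proves the theorem.

*Step 1: reduction to partitions.* Cut each branch of a tree at the first box that is stopped, is split in an active coordinate, or has depth $k$. For a tree in $W_k(\gamma)$ the result is an *admissible* partition. By this we mean an idle partition of depth at most $k$ whose boxes of depth less than $k$ have total volume at most $\gamma$.

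There are at most $(p+1)^{2^k}$ cut trees. For each of them, the product of the factors $w_j$ over its splits has expectation at most one, because the idle coordinates of the sample are uniform. Markov's inequality gives
$$
\log\mathcal N\le\max_{\mathcal P\text{ admissible}}\sum_{A\in\mathcal P}Y(A)+O_P(\nu).\tag{3.6}
$$

*Step 2: truncated likelihoods.* For $0\le l\le k$, put
$$
N_l=\nu2^{-l}\ge2,\qquad u_l=\lceil1+2\log_{4/3}N_l\rceil,\qquad D_l=4pu_l .
$$
For an idle box $A$ of depth $l$, let $Y^\circ(A)=Y^{D_l}(A)$. By self-similarity, its mean depends on $A$ only through $l$. Write this mean as $N_lF_l$, and let $F^*=\max(0,F_0,\dots,F_k)$.

The Poincaré inequality [11, Theorem 18.7] states that a square-integrable functional $\psi$ of $X$ satisfies
$$
\operatorname{Var}\psi(X)\le E\int\{\psi(X\cup\{x\})-\psi(X)\}^2\,\nu g(x)\,dx .
$$
With Lemma 1 it gives $\operatorname{Var}Y^\circ(A)\le CN_l\log^4(N_l+2)$. The boxes of depth $l$ in an idle partition can be completed to an idle $l$-partition. Applying Lemma 2 at each depth, we obtain
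$$
E\max_{\mathcal P}\sum_{A\in\mathcal P}|Y^\circ(A)-EY^\circ(A)|\le C\nu\sum_{l\le k}N_l^{-1/2}\log^2(N_l+2)\le C\nu,\tag{3.7}
$$
where the maximum is over all idle partitions of depth at most $k$.

For an admissible partition, the sum of the means is at most $\nu(D_k\log2+\gamma F^*)$. Here $D_k$ is bounded because $N_k\le L$.

On the other hand, $Y\ge\nu F^*-O_P(\nu)$. This is clear if $F^*=0$. Otherwise take $l$ with $F_l=F^*$, and keep only the trees that begin with $l$ rounds of splits in one fixed idle coordinate. By (2.2), the logarithms of the factors for these splits sum to at least
$$
-C\sum_{i<l}2^i\log(2+n2^{-i})\ge-C(n+2^l).
$$
The claim now follows from (2.4) and (3.7). We conclude that
$$
\max_{\mathcal P\text{ admissible}}\sum_{A\in\mathcal P}Y^\circ(A)\le\gamma Y+O_P(\nu).\tag{3.8}
$$

*Step 3: the remainder in one box.* Let $A$ be idle of depth $l$, and let $x\in X\cap A$. For active $j$, let $t_j(x)$ be the number of crowded $j$-slabs that contain $x$ and another point of $X\cap A$. For idle $j$, let $t_j(x)$ be the largest $j$th entry of $c_A(\{x,x'\})$ over the other points $x'\in X\cap A$, or zero if there are none. Put $t(x)=\max_jt_j(x)$. We need two facts.

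(i) A sub-box of $A$ that contains $x$ and has at least $b_0$ points lies at most $p\,t(x)$ levels below $A$.

(ii) If $x\in U\subset X\cap A$, and $U$ is small but not tight, then $|c_A(U)|\le2p\,t(x)$.

Fact (i) is immediate, as is the bound on the idle entries in (ii). For active $j$, let $d$ be the depth of the $j$-leaf containing $x$. Then $t_j(x)\ge\min(c_j(U)+1,d)$. If $c_j(U)\ge d$, then $U$ lies in that leaf, so $c_j(U)<2d$ because $U$ is not tight. In either case $c_j(U)\le2t_j(x)$.

Let $B$ lie $D_l$ levels below $A$. Expand $\Phi(B)$ by (2.1) until every box is stopped or has fewer than $b_0$ points. Bound each splitting factor by $2$ to the power of the number of points involved, and bound the terminal boxes by (3.3). By (i), (ii) and $V_b(c)\le C(1+|c|)$,
$$
Y(B)^+\le C\sum_{\substack{x\in X\cap B\\ t(x)\ge2u_l}}(1+t(x))+C\sum_{U\subset B,\ U\text{ tight}}V_{|U|}(c(U)).
$$
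The restriction $t(x)\ge2u_l$ is justified because $x$ is charged only through a box as in (i) or a set as in (ii) that lies inside $B$. Either forces $2p\,t(x)\ge D_l$.

Let $\iota(U)$ be the sum of the idle entries of $c(U)$. By (2.4) and (3.2),
$$
Y(A)-Y^\circ(A)\le C\sum_{x\in X\cap A}\sum_{j=1}^p(t_j(x)-u_l)^++C\sum_{U\subset A,\ U\text{ tight}}(1+\iota(U))V(U).\tag{3.9}
$$

*Step 4: summing the remainders.* Let $E'$ denote expectation given $n$ and the active coordinates. Under it the idle coordinates are independent and uniform. For $S\subset X$, let $\kappa_h(S)$ be the maximum, over idle $h$-partitions, of the number of points of $S$ that share their box with another point of $S$. If $S$ is selected through the active coordinates and $|S|=b$, then
$$
E'\kappa_h(S)\le Cb\,(b2^{-h})^{1/3}.\tag{3.10}
$$
To see this, replace $S$ by a uniform Poisson process with mean size $2b$. It has at least $b$ points with probability at least $1/2$, and $\kappa_h$ is monotone in $S$. Apply Lemma 2 to $Z(A)=n(A)1\{n(A)\ge2\}$, for which $EZ(A)^{3/2}\le2E[n(A)(n(A)-1)]=2(2b2^{-h})^2$.

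For each $j$, at most $u_l$ even $j$-slabs containing a given point have $n(I)>n/N_l^2$. Also, for large $\nu$, every box of an admissible partition has volume at most $\gamma$. Consequently the sum of (3.9) over any admissible partition is at most $C(T_1+T_2+T_3+T_4)$, where
$$
T_1=\sum_{l\le k}\sum_{u>u_l}\kappa_{l+u}(X),\qquad
T_2=\sum_{l\le k}\ \sum_{I\text{ even},\ n(I)\le n/N_l^2}\kappa_l(X\cap I),
$$
$$
T_3=\sum_{I\text{ skew}}\kappa^*(X\cap I),\qquad
T_4=\sum_{U\text{ tight}}(1+\iota(U))\,1\{2^{-\iota(U)}\le\gamma\}\,V(U).
$$
Here $\kappa^*$ is defined like $\kappa_h$, with the maximum taken over admissible partitions. The term $T_1$ accounts for the idle $j$ in (3.9): refine each box of depth $l$ by $u$ rounds of splits along $j$. The terms $T_2$ and $T_3$ account for the active $j$.

By (3.10) and the geometric decrease of counts along even slabs, on the event $\{n\le2\nu\}$ we have
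$$
E'(T_1+T_2)\le Cn\sum_{l\le k}(n2^{-l}N_l^{-2})^{1/3}\le C\nu .
$$
Thus $T_1+T_2=O_P(\nu)$.

For $T_3$, choose $d_0$ such that every slab of depth $d_0$ has $g$-mass less than $\gamma^{1/2}/(2L)$. With probability tending to one, all slabs with $n(I)>\gamma^{1/2}2^k$ have depth less than $d_0$. Together they then contribute at most $pd_0n$.

Let $T_3'$ be the contribution of the other skew slabs. For such a slab put $b=n(I)$, and let $h$ be least with $2^h\ge b\gamma^{-1/2}$. Then $h\le k$. Cut or refine a given admissible partition to an idle $h$-partition. A point counted for the admissible partition either still shares its box, or is alone in a box of depth $h$ that was cut from an original box of smaller depth. There are at most $\gamma2^h$ boxes of the latter kind. Hence
$$
E'\kappa^*(X\cap I)\le E'\kappa_h(X\cap I)+\gamma2^h\le C\gamma^{1/6}b .
$$

For $T_4$, the idle entries of $c(U)$ are independent under $E'$, and each is at least $u$ with probability at most $2^{-u}$. Therefore $E'[(1+\iota(U))2^{\iota(U)/6}]\le C$.

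Combining these bounds gives $E'(T_3'+T_4)\le C\gamma^{1/6}G$. By the conditional Markov inequality and Lemma 4, with probability at least $1-\eta-o(1)$,
$$
T_3'+T_4\le C\gamma^{1/6}\eta^{-1}(Y^++n).
$$
Together with (3.6) and (3.8), this proves (3.5). ∎

## 4. Consistency at every density

Let $x_1,x_2,\dots$ be independent with law $P$ and density $f$. A *perturbation* is a sequence of samples $\mathbf y_n=(y_{n1},\dots,y_{nn})\in\Omega^n$, each with finite marginal likelihood, such that $\#\{i:y_{ni}\ne x_i\}=o(n)$. It may depend on the data in any way. The unaltered samples almost surely form a perturbation. Write $K=\lfloor\log_2n\rfloor$.

We first show that on most of $\Omega$ the posterior tree stops well before the boxes have volume of order $1/n$. A very small box is thin in some coordinates, and $f$ is nearly constant along them. These will serve as the idle coordinates of Theorem 1.

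**Theorem 2.** *With probability one, the following holds for every perturbation and every fixed $m\ge0$. The posterior expectation of the total volume of the boxes reached at depth $K-m$ tends to zero.*

*Proof.* Fix a proper subset $J$ and nonnegative integers $v=(v_j)_{j\in J}$. A box has *type $(v,s)$* if its $j$-depth is $v_j$ for $j\in J$ and at least $s$ for $j\notin J$.

Let $m_0<m_1$, and let $A$ have depth $K-m_1$ and type $(v,s)$. Define $Z(A)$ as the posterior probability, given that $A$ is reached, that its rescaled subtree belongs to $W_{m_1-m_0}(\gamma)$. This is a function of the observations in $A$. Set $Z(A)=0$ for boxes of other types.

*Step 1: a uniform bound.* We claim that for each $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for every $m_0$, all sufficiently large $m_1$, and then all sufficiently large $s$, almost surely
$$
\limsup_{n\to\infty}\ \max_{(K-m_1)\text{-partitions }\mathcal P}\ \sum_{A\in\mathcal P}\mu(A)Z(A)\le\varepsilon\tag{4.1}
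$$
for every perturbation.

Choose $\eta$ with $p(3e\eta/\varepsilon)^\varepsilon\le1/2$, and take $\gamma$ from Theorem 1. First replace the sample by a Poisson process of intensity $nf$. After rescaling $A$ to $\Omega$, the points in $A$ have intensity $\nu f_A$. Here $f_A$ is the restriction of $f$ composed with the rescaling, and $\nu=n\mu(A)\in[2^{m_1},2^{m_1+1})$.

For $z\in\Omega$, define a function $g_z$ of the active coordinates as follows. Freeze the idle arguments of $f$ at those of $z$, restrict the active arguments to the dyadic rectangle of depths $v$ containing $z_J$, and rescale that rectangle to the unit cube. By Fubini's theorem, $g_z$ is integrable for almost every $z$.

Let $e(z)$ be the supremum, over $\nu\in[2^{m_1},2^{m_1+1})$, of $E\,\Pi(W_{m_1-m_0}(\gamma)\mid X)$ under intensity $\nu g_z$. Theorem 1 with $L=2^{m_0+1}$, followed by the reverse Fatou lemma, gives $\int e\,d\mu\le2\eta$ for large $m_1$.

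The total variation distance between two Poisson processes is at most the $L_1$ distance between their intensities. Hence $EZ(A)\le e(z)+\nu\|f_A-g_z\|_1$ for $z\in A$. Within a box of type $(v,s)$, the function $f^{(s)}$ does not depend on the idle coordinates. Averaging over $z\in A$ and summing, we get for each fixed partition
$$
\sum_{A\in\mathcal P}\mu(A)EZ(A)\le2\eta+2^{m_1+2}\|f-f^{(s)}\|_1\le3\eta,
$$
provided $s$ is large.

The $M=2^{K-m_1}$ variables $Z(A)$, $A\in\mathcal P$, are independent and lie in $[0,1]$. By Chernoff's bound, their average exceeds $\varepsilon$ with probability at most $(3e\eta/\varepsilon)^{\varepsilon M}$. A union bound over the partitions gives probability at most $2^{-M}$. Conditioning the process to have exactly $n$ points multiplies this by $O(\sqrt n)$. The Borel–Cantelli lemma now proves (4.1) for the unaltered sample. Changing one observation changes any of the sums by at most $2/M$, so (4.1) holds for all perturbations.

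*Step 2: following a random point.* Fix data for which (4.1) holds for all the countably many choices of $J$, $v$, rational $\varepsilon$, and corresponding $m_0,m_1,s$. Fix also a perturbation. Draw a tree from the posterior and an independent uniform point $\xi\in\Omega$.

Let $R(m)$ indicate that the branch containing $\xi$ reaches depth $(K-m)^+$. Let $a_j(m)$ count the splits along $j$ that this branch makes before that depth. The sequence $(R(m),a(m))_{m\ge0}$ takes values in a compact product space if we allow $a_j(m)=\infty$. Denote its law by $\mathbb P_n$, and let $\mathbb P$ be any subsequential weak limit. We must show that $\mathbb P(R(m)=1)=0$ for every $m$.

Under $\mathbb P$, almost surely, $R(m)$ is nondecreasing and $a_j(m+1)\le a_j(m)\le a_j(m+1)+1$. So the sequence is eventually constant in $m$. Furthermore, $R(m)=1$ implies that some $a_j(m)$ is infinite, because under $\mathbb P_n$ it implies $\sum_ja_j(m)=(K-m)^+$.

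For given $J$ and $v$, put
$$
\mathcal E_m^s=\{R(m)=1,\ a_j(m)=v_j\text{ for }j\in J,\ a_j(m)\ge s\text{ for }j\notin J\},\qquad \mathcal E_m=\bigcap_s\mathcal E_m^s .
$$
The indicators of $\mathcal E_m$ converge $\mathbb P$-almost surely as $m\to\infty$, to the indicator of an event $\mathcal E$. As $(J,v)$ varies, these countably many events cover $\{R(m)=1\text{ for some }m\}$ up to a null set. It suffices to show that $\mathbb P(\mathcal E)=0$.

Suppose that a box $A$ of depth $K-m_1$ and type $(v,s)$ is reached, and that its subtree is not in $W_{m_1-m_0}(\gamma)$. Then more than a fraction $\gamma$ of the points $\xi\in A$ meet a stop or an active split before depth $K-m_0$. For these points $\mathcal E_{m_0}^s$ fails. By (4.1),
$$
\mathbb P_n(\mathcal E_{m_1}^s)\le\varepsilon+o(1)+\gamma^{-1}\mathbb P_n(\mathcal E_{m_1}^s\setminus\mathcal E_{m_0}^s).
$$
The events here are both open and closed. Let $n$ (along the subsequence), $s$, $m_1$ and $m_0$ tend to infinity, in that order. The last term vanishes, and we obtain $\mathbb P(\mathcal E)\le\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎

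**Theorem 3.** *Let $\Pi$ be any self-similar optional Pólya tree on $[0,1)^p$, and let $f$ be any probability density. With probability one, for every perturbation $(\mathbf y_n)$, and in particular for $\mathbf y_n=(x_1,\dots,x_n)$,*
$$
\int\|q-f\|_1\,d\Pi(q\mid\mathbf y_n)\longrightarrow0 .
$$
*Consequently the posterior concentrates on every total variation neighborhood of $f$, and the posterior mean density converges to $f$ in $L_1$.*

*Proof.* Let $P_n$ be the empirical measure of $\mathbf y_n$. Let $\Delta_k$ be the maximum of $\sum_{A\in\mathcal P}|P_n(A)-P(A)|$ over all $k$-partitions. It also bounds this sum for any recursive partition of depth at most $k$.

For the unaltered sample, Hoeffding's inequality applied to all unions of boxes in all $k$-partitions gives $\Pr(\Delta_k>2t)\le(2p)^{2^k}e^{-2nt^2}$. A perturbation changes $\Delta_k$ by $o(1)$. Hence almost surely, for every integer $m$ and every perturbation,
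$$
\limsup_n\Delta_{K-m}\le C2^{-m/2}.\tag{4.2}
$$

Fix $r$ and $m$, and cut the posterior tree at depth $k=K-m$. The resulting partition $\mathcal T$ consists of a family $\mathcal S$ of stopped boxes of depth less than $k$, together with boxes of depth $k$ whose union we call $O$. Then
$$
\|q-f\|_1\le2P(O)+\sum_{A\in\mathcal T}|Q(A)-P(A)|+\sum_{A\in\mathcal S}\int_A\Big|f-\frac{P(A)}{\mu(A)}\Big|\,d\mu .\tag{4.3}
$$
The posterior mean of the first term tends to zero, by Theorem 2 and the absolute continuity of $P$.

Consider the second term. Splitting a box $A$ with $n(A)>0$ along $j$ increases $\sum|Q-P_n|$ by at most $2P_n(A)\,|\theta-n(A_1^j)/n(A)|$. Given the tree, this has posterior mean at most $Cn(A)^{1/2}/n$. Splitting an empty box causes no increase. At most $2^l$ boxes are reached at depth $l$, and they are disjoint. The second term therefore has posterior mean at most
$$
\Delta_k+C\sum_{l<k}(2^l/n)^{1/2}\le\Delta_k+C2^{-m/2}.
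$$

For the third term, divide $A$ into the $2^{pr}$ boxes $B$ used in (2.3), and put $\chi(A)=\sum_B|n(B)-2^{-pr}n(A)|$. Since $f^{(r)}$ is constant on each $B$, the third term is at most
$$
2\|f-f^{(r)}\|_1+2\Delta_{k+pr}+\frac1n\sum_{A\in\mathcal S}\chi(A).
$$
If $n(A)>0$, then by (2.3) and Pinsker's inequality the posterior stopping probability satisfies
$$
\frac{\rho}{\Phi(A)}\le(n(A)+2)^{C_r}\exp\Big\{-\frac{\chi(A)^2}{2n(A)}\Big\}.
$$
We have $\chi(A)\le2n(A)$. Treating separately the cases $\chi(A)\le n(A)^{2/3}$ and $\chi(A)>n(A)^{2/3}$, we find $\chi(A)\rho/\Phi(A)\le C_rn(A)^{2/3}$. Summing over the reached boxes, the posterior mean of $n^{-1}\sum_{A\in\mathcal S}\chi(A)$ is at most
$$
C_r\sum_{l<k}(2^l/n)^{1/3}\le C_r2^{-m/3}.
$$

By (4.2), the upper limit of the posterior mean of (4.3) is at most $2\|f-f^{(r)}\|_1+C_r2^{-m/3}$. Let $m\to\infty$ and then $r\to\infty$. ∎

**Example 1.** Take $\rho=\alpha=1/2$, as in the numerical examples of [16]. The prior tree is a critical branching process, so it is finite and $q$ is bounded almost surely. Let $f$ be any density whose first marginal is $1/\{t\log^2(e/t)\}$, $0<t<1$. Then $\int f\log f=\infty$, and $\int f\log(f/q)=\infty$ for $\Pi$-almost every $q$. Schwartz's theorem does not apply at $f$, but Theorem 3 does.

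## 5. Other priors and other sampling distributions

### 5.1. General partition schemes

Wong and Ma also allow other partition schemes, and parameters that vary with the region. Their hypotheses imply that all stopping probabilities are at least some $\delta>0$. They also imply that, for some integer $M$, each region can be split in at most $M$ ways, each with at most $M$ parts. In this generality a sieve argument strengthens the topology in their theorem.

**Theorem 4.** *An optional Pólya tree with an independent stopping rule and these two properties is almost surely consistent in total variation at every density in its Kullback–Leibler support.*

Under the hypotheses of [16, Theorem 4], this support contains all bounded densities, as is shown in the proof given there.

*Proof.* By [9, Theorem 2], it suffices to find, for all $\varepsilon,\beta>0$, sets $\mathcal F_n$ that can be covered by at most $e^{\beta n}$ $L_1$ balls of radius $3\varepsilon$ and for which $\Pi(\mathcal F_n^c)$ is exponentially small.

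Generate $Q$ one region at a time, always examining the unexamined region of largest mass. Let $S_t$ indicate a stop at step $t$, with $S_t=1$ if no region is left. Before step $t$ there are at most $Mt$ unexamined regions. So the unexamined mass after $N$ steps is at most $\exp\{-\sum_{t\le N}S_t/(Mt)\}$.

Choose an integer $R$ with $e^{-R\delta/(4M)}\le\varepsilon$, and put $N=2^RN_0$. Given the past, $S_t=1$ with probability at least $\delta$. Outside an event of probability $Re^{-\delta^2N_0/2}$, each block $(2^iN_0,2^{i+1}N_0]$, $0\le i<R$, therefore contains a fraction at least $\delta/2$ of stops. The unexamined mass is then at most $\varepsilon$, and $q$ is within $2\varepsilon$ of a histogram made with at most $N$ splits.

Let $\mathcal F_n$ be the set of densities with this last property. There are $e^{O(N)}$ partitions involved, and the histograms on each are covered by $e^{O(N)}$ balls of radius $\varepsilon$. Take $N_0=\lfloor cn\rfloor$ with $c>0$ small. ∎

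### 5.2. Two forms of inconsistency

Let $p\ge2$, and keep midpoint splits with constant $\rho$ and $\lambda_j$. Besides the self-similar prior, we consider the family proposed after Theorem 2 of [16]. It uses $\mathrm{Beta}(\alpha_k,\alpha_k)$ at depth $k$, with
$$
\alpha_k=\tfrac12(\tau/2)^k,\qquad\tau>0.\tag{5.1}
$$
Every member satisfies the hypotheses of [16, Theorem 4], and the member $\tau=2$ is self-similar. Recursion (2.1) and the description of the posterior remain valid, with $w_j$ depending on the depth.

Suppose that the prior is self-similar, or is given by (5.1) with $\tau<2$. As the depth increases, $2\theta$ converges in law to a nondegenerate variable $\zeta\in[0,2]$ with mean one. Put
$$
\varphi(b)=\log^+\{(1-\rho)\lambda_1E\zeta^b\},\qquad b\ge1 .
$$
The moments $E\zeta^b$ increase strictly to infinity, and $E\zeta^{b+b'}\ge E\zeta^bE\zeta^{b'}$. Since $(1-\rho)\lambda_1<1$, it follows that $\varphi(1)=0$ and
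$$
\varphi(b+b')\ge\varphi(b)+\varphi(b'),\quad\text{with strict inequality if }\varphi(b+b')>0.\tag{5.2}
$$

Consider a sample that depends on an integer $D$ in the following way. Some points have first coordinate $a+2^{-D}u$, with $a\in2^{-s}\mathbb Z\cap[0,1)$ and $u\in(0,1)$. Those with the same $a$ form a *cluster*. The values $u$, the first coordinates of the remaining points, and all other coordinates are fixed, distinct and nondyadic. A cluster of size $b$ is *full* if $\varphi(b)>0$ and it meets both halves of $\Omega$ along every coordinate $j\ge2$.

**Lemma 5.** *For each fixed $d$, the following event has posterior probability tending to one as $D\to\infty$: for every full cluster, the first $d$ decisions on its branch are splits along coordinate 1.*

*Proof.* Expand (2.1) until every box is stopped or has at most one point. The terms are proportional to the posterior probabilities of the corresponding partial trees.

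There is $t_0\ge s$, independent of $D$, such that for large $D$ any two points share fewer than $t_0$ digits in each coordinate. The one exception is coordinate 1 within a cluster, where they share at least $D$ and fewer than $D+t_0$ digits. Each branch thus has length $D+O(1)$ and contains $O(1)$ splits in other coordinates. So the number of terms is polynomial in $D$.

Apart from $O(1)$ bounded factors, each term consists of splits that read a digit $t\in(t_0,D]$ of coordinate 1. For a given $t$, these splits act on disjoint subsets of clusters and separate no points. By (5.2) their product is at most $e^{\Lambda+o(1)}$ as $t\to\infty$, where $\Lambda$ is the sum of $\varphi$ over the cluster sizes.

If the stated event fails, some full cluster is stopped or divided within $d$ levels. By (5.2), $\Lambda$ can then be replaced by $\Lambda-c$ for all $t>\max(d,t_0)$, with a fixed $c>0$. Such terms have total at most $e^{(\Lambda-c)D+o(D)}$.

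Finally, consider the term that follows each cluster with $\varphi>0$ to depth $D$ along coordinate 1 and stops everywhere else. It equals $e^{\Lambda D+o(D)}$. ∎

**Theorem 5.** *Let $p\ge2$, and let the observations have law $P=P_1\times\mathrm{Unif}[\frac14,\frac34]^{p-1}$.*

*(a) For any self-similar prior, the posterior fails to be weakly consistent for a residual set of $P_1$ among the nonatomic laws on $[0,1]$, with the weak topology.*

*(b) For the prior (5.1) with $\tau<2$, the posterior fails to be weakly consistent for a residual set of $P_1$ among the absolutely continuous laws on $[0,1]$, with the total variation topology.*

*Proof.* Let $H$ be the set of points whose second coordinate is less than $1/8$. Let $\Psi_n(P_1)$ be the expectation, under $P^n$, of the posterior mean of $Q(H)$. The closure of $H$ misses the support of $P$, so weak consistency implies $\Psi_n(P_1)\to0$.

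Both spaces are Baire spaces; the nonatomic laws form a $G_\delta$ set in a compact metric space. In case (b), $\Psi_n$ is clearly continuous.

It is also continuous in case (a), because the posterior mean of $Q(H)$ is bounded and is continuous at every sample with distinct nondyadic coordinates. Indeed, suppose that all boxes of depth $d_0$ contain at most one point of such a sample, and let $d>d_0$. All sufficiently close samples give the same posterior for the first $d$ levels. The mass reaching depth $d$ has posterior mean at most $(1-\rho)^{d-d_0}$.

It therefore suffices to find $c>0$ such that the open set $\bigcup_{n\ge N}\{\Psi_n>c\}$ is dense for every $N$. Below, $a$ runs over $2^{-s}\mathbb Z\cap[0,1)$, and $U_{a,D}$ is the uniform law on $[a,a+2^{-D})$. Samples for different $D$ are coupled as in Lemma 5.

(a) Take $P_1=\sum_a\pi_aU_{a,D}$ with all $\pi_a>0$. By choosing $s$ and $\pi$ we can approximate any given law weakly, uniformly in $D\ge s$. Choose $n\ge N$ so large that, with probability at least $3/4$, every $a$ carries a full cluster. Then choose $d$ with $\{(n+\alpha)/(n+2\alpha)\}^{d-s}\le1/2$.

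For such samples, condition on the event in Lemma 5. The boxes of depth $d$ that contain the data have total mass at most $1/2$ in posterior mean. The rest of $\Omega$ is a union of empty boxes, reached by splitting only coordinate 1. Within these the posterior mean is uniform, so it gives $H$ one eighth of their mass. By Fatou's lemma, $\liminf_{D\to\infty}\Psi_n(P_1)\ge3/64$.

(b) Let $g$ be a positive dyadic step density on $[0,1)$, and let $0<\varepsilon\le1/2$. For large $s$ put $\pi_a=2^{-s}g(a)$ and
$$
P_1=(1-\varepsilon)\,g\,dx+\varepsilon\sum_a\pi_aU_{a,D},\qquad D>s .
$$
Its density is within $2\varepsilon$ of $g$ in $L_1$, and such $g$ are dense. Let $n=M2^s$ and
$$
B_a=[a+2^{-s-1},a+2^{-s})\times[0,1)^{p-1}.
$$
Let $\mathcal G_a$ be the event that the cluster at $a$ is full, that $n(B_a)\ge n\pi_a/8$, and that each of the $p$ splits of $B_a$ leaves points in both halves. We can fix the integer $M$ so that $\Pr(\mathcal G_a)\ge3/4$ for all $a$ and all large $s$.

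On $\mathcal G_a$, the factor $w_j$ at $B_a$ is at most $\lambda_j2^{n(B_a)}E[\theta(1-\theta)]\le\lambda_j2^{n(B_a)}\alpha_{s+1}$. The product of the two $\Phi$'s that it multiplies in (2.1) would have mean one if the points in $B_a$ were uniform. Their actual density is at most $2^{p-1}$ times the uniform one. Hence
$$
E[(\Phi(B_a)-\rho)1_{\mathcal G_a}]\le\alpha_{s+1}E\,2^{p\,n(B_a)}\le\alpha_{s+1}\exp(2^pM\max g),
$$
which tends to zero as $s\to\infty$. Fix $s$ so large that $n\ge N$ and that, for each $a$, the event $\mathcal G_a\cap\{\rho/\Phi(B_a)\ge1/2\}$ has probability at least $1/2$. These events do not depend on $D$.

Apply Lemma 5 with $d=s+1$. On $\mathcal G_a$, the box $B_a$ is reached with posterior probability tending to one. Given that it is reached, multiplying the Beta means along its branch shows that $Q(B_a)$ has posterior mean at least $c_0\,n(B_a)/n$, where $c_0=\prod_{k\ge0}(1+2\alpha_k)^{-1}>0$. If $B_a$ is stopped, one eighth of its mass lies in $H$. Therefore
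$$
\liminf_{D\to\infty}\Psi_n(P_1)\ge\sum_a\frac12\cdot\frac12\cdot\frac18\cdot\frac{c_0\pi_a}{8}=\frac{c_0}{256}.\qquad∎
$$

## 6. Concluding remarks

For the self-similar optional Pólya tree, the existence of a density is enough for consistency in total variation. It is also necessary, since every posterior draw is absolutely continuous. Theorem 5(a) shows that passing to the weak topology does not extend the result to all distributions with continuous marginals.

Wong and Ma singled out $\tau=2$ in (5.1) because it gives self-similarity and the Jeffreys prior at every split. Theorems 3 and 5(b) add a frequentist reason for this choice: when $p\ge2$, it is the smallest value of $\tau$ for which the posterior is consistent at every density. We have not determined whether the values $\tau>2$ share this property. Theorem 4 covers them on their Kullback–Leibler support.

## Appendix

*Proof of Lemma 2.* First let each $Z(A)$ be an indicator with mean at most $\beta\in(0,1]$. Let $h\ge0$ be the largest integer with $(h+1)^p2^h\beta\le1$. Maximality gives $2^{-h}\le C\beta^{3/4}$.

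At most $(i+1)^p2^i$ boxes lie $i$ levels below a given box. If $k<h$, the expected maximum is therefore at most $(k+1)^p2^k\beta\le2^{k-h}$.

Suppose $k\ge h$. For a box $B$ of depth $k-h$, let $M(B)$ be the largest number of disjoint sub-boxes $A$ of depth $k$ with $Z(A)=1$. Then $2^{M(B)}$ is at most the number of disjoint families of such sub-boxes, counting the empty family. By independence over disjoint boxes,
$$
E\,2^{M(B)}\le(1+\beta)^{(h+1)^p2^h}\le e .
$$
Every $k$-partition refines a $(k-h)$-partition. Using independence again,
$$
E\,2^{\max_{\mathcal P}\sum_AZ(A)}\le\sum_{(k-h)\text{-partitions}}\ \prod_BE\,2^{M(B)}\le(pe)^{2^{k-h}}.
$$
By Jensen's inequality the expected maximum is at most $C2^{k-h}$. In both cases it is at most $C\beta^{3/4}2^k$.

In general, write $Z(A)=\int_0^\infty1\{Z(A)>y\}\,dy$ and use $\Pr(Z(A)>y)\le(\sigma/y)^{3/2}$. The expected maximum is at most
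$$
C2^k\int_0^\infty\min\{1,(\sigma/y)^{9/8}\}\,dy\le C\sigma2^k.\qquad∎
$$
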